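\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pl}{\lambda^{O(1)}}
\newcommand{\Id}{\mathrm{Id}}

\title{Exact Wardrop Equilibria in Polylogarithmic Time per Tariff for Large Congestion Games with a Fixed Constraint Matrix and Isotropic Quadratic Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator who compares tariffs must solve the same large congestion game many times. Clustering the $I$ players shortens each computation, but introduces an error that depends on their heterogeneity. We remove this error when the action sets are polytopes with a fixed constraint matrix and the utilities are isotropic quadratics, as in electric vehicle charging. For data of polylogarithmic bit length, after near-linear preprocessing, the exact Wardrop loads and prices can be computed in time polylogarithmic in $I$, for any continuous nondecreasing piecewise affine costs and any polyhedral coupling constraints. Two further results hold for bounded data. If preferences are random, the atomic Nash equilibrium can with high probability be computed to high precision in polylogarithmic time, for all convex such costs whose breakpoints are not within $O(1/I)$ of the average Wardrop loads. If the base load is random and there are no coupling constraints, the operator's nonconvex quadratic pricing problem can be solved exactly and globally in expected polylogarithmic time, for every population. Under the Orthogonal Vectors conjecture, we show that nearly linear query time is necessary with many more than $\log I$ resources, and for worst-case Nash equilibria already with $2^{O(\log^* I)}$ resources.
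\end{abstract}

\section{Introduction}

\paragraph{Motivation}
The operator of a power system or a transport network needs to predict how thousands of different users will react to a tariff. The prediction is an equilibrium of a congestion game. When tariffs are optimized, this equilibrium must be recomputed for each candidate, although the users stay the same.

Wan, Jacquot, Beaude and Oudjane \cite{WJBO} proposed to prepare the population once. They replace the variational Nash equilibrium (VNE) by a symmetric variational Wardrop equilibrium (SVWE), and then merge similar players into a few populations. Each of these two steps causes an error. They describe a trade-off between precision and computing time, and name bi-level tariff design as the intended use.

We ask whether this trade-off is necessary. Can a population be prepared so that its \emph{exact} equilibrium under a later tariff is found without reading most of the players? We show that it can, for the family of action sets and utilities used in the application of \cite{WJBO}. We then give conditions under which the Nash equilibrium and the operator's global optimum are found in the same way.

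\paragraph{Related works}
The distance between Nash and Wardrop equilibria is bounded in \cite{PGPKL,WJBO,JWBO}. Bounds for games with merged players are given in \cite{WJBO,JWBO} and, more recently, by Cont and Hu \cite{CH}. These bounds contain a term for the heterogeneity within groups.

Exact methods read all the players for each tariff. Megiddo and Tamir \cite{MT} solve a class of separable quadratic programs with a fixed number of linking constraints in linear time. Multiparametric programming \cite{BMDP,TJB} answers queries quickly by storing the whole piecewise affine solution map, which here can have of the order of $I^T$ pieces for $T$ resources. We know of no earlier method for these games that combines exactness, near-linear preprocessing and sublinear query time.

Several of our tools are classical. Scenarios with a common dual solution are merged without loss in stochastic programming \cite{SL}, and lexicographic perturbation is standard for complementarity problems \cite{CPS}. We use Bentley's range structure \cite{Ben,Mon,BS}. Matou\v{s}ek \cite{Mat} reduced linear optimization queries to range queries, and Bose, Maheshwari and Morin \cite{BMM} evaluated sums of polyhedral distances with range trees. These last two works are the closest in method to Thm.~\ref{th:exact}. Our probabilistic statements follow the model of smoothed analysis \cite{ST}.

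\paragraph{Main contributions}
The results concern polytopes with a common constraint matrix and isotropic quadratic utilities. Times are quoted here for data of polylogarithmic bit length.
\begin{itemize}
\item For a fixed matrix, we compute the exact SVWE in polylogarithmic time per tariff, after near-linear preprocessing (Thm.~\ref{th:exact}). Coupling constraints are allowed, players may join and leave, and no similarity between players is assumed. For vehicles with a constant power limit and a plug-and-charge preference, the time is also polynomial in $T$ (Thm.~\ref{th:fleet}).
\item For a fixed matrix, bounded data and random preferences, we compute the VNE to high precision in polylogarithmic time, unless a load is within $O(1/I)$ of a breakpoint of the tariff. Without coupling constraints, that case is also covered, in a backward-error sense (Thm.~\ref{th:nash} and Prop.~\ref{pr:crowd}).
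\item For a fixed matrix, bounded data, no coupling constraints and a random base load, we solve the operator's quadratic bi-level pricing problem to exact global optimality in expected polylogarithmic time (Thm.~\ref{th:price}).
\item Under the Orthogonal Vectors conjecture, we locate the limit of Thm.~\ref{th:exact} at about $\log I$ resources. We also exhibit a class of games where SVWE queries take time $I^{o(1)}$ and VNE queries need time $I^{1-o(1)}$ (Thm.~\ref{th:hard}).
\end{itemize}

Sec.~\ref{s:model} sets out the model. Sec.~\ref{s:main} states the results on equilibria, and Sec.~\ref{s:appli} those on demand response. The proofs are in the appendices.

\section{Congestion Games with a Common Constraint Matrix}\label{s:model}

\subsection{Model and equilibria}

\begin{definition}
The game has $I\ge2$ players and $T$ resources. Player $i$ chooses $x_i\in\X_i\subset\R_+^T$. The aggregate profile is $X=\frac1I\sum_ix_i$, and an action profile is feasible if $X$ belongs to the coupling set $A$. The cost of player $i$ is $\ip{x_i}{c(X)}-u_i(x_i)$, where $c(X)=(c_t(X_t))_t$ is the tariff.
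\end{definition}

We use the average load, as in \cite{PGPKL,JWBO}. The total load of \cite{WJBO} is recovered by rescaling $c$ and $A$.

\begin{assumption}\label{as:1}
(1) There is an integer $K\times T$ matrix $F$ such that each $\X_i=\{x:Fx\le f_i\}$, and these sets are nonempty and bounded.

(2) Each utility is $u_i(x)=-\|x-y_i\|^2/(2\sigma_i)$, with $\sigma_i>0$.

(3) Each $c_t:\R\to\R$ is continuous, nondecreasing and piecewise affine, and $A$ is a polyhedron.

(4) The entries of each \emph{type} $(f_i,y_i,\sigma_i)$ are multiples of $2^{-L}$ of absolute value at most $2^L$. The matrix $F$ and the pair $(c,A)$ have rational encoding length at most $L$.
\end{assumption}

The charging sets of \cite{WJBO},
\begin{equation}\label{eq:ev}
\X_i=\Big\{x:\ \underline x_{i,t}\le x_t\le\overline x_{i,t}\ \ \forall t,\ \ \sum_tx_t=m_i\Big\},
\end{equation}
have this form with $K=2T+2$. The utilities, block-rate tariffs, and ramp and capacity constraints of their application are also covered. So are bounded flows in a given network and lossless storage devices.

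Write $a\circ x=(a_tx_t)_t$.

\begin{definition}[\cite{WJBO}]
For convex $c_t$, a feasible profile $x$ is a \emph{VNE} if there are subgradients $a_{i,t}\in\partial c_t(X_t)$ such that
\begin{equation}\label{eq:vi}
\sum_i\ip{c(X)+\tfrac1Ia_i\circ x_i-\nabla u_i(x_i)}{x_i'-x_i}\ge0\quad\text{for all feasible }x'.
\end{equation}
For any $c$, a feasible profile is an \emph{SVWE} if \eqref{eq:vi} holds with all $a_i=0$.
\end{definition}

\subsection{Prices and queries}

The \emph{response} $x_i(p)$ to a price $p\in\R^T$ maximizes $u_i(x)-\ip px$ on $\X_i$. It is the projection of $y_i-\sigma_ip$ onto $\X_i$, so it is $\sigma_i$-Lipschitz. The \emph{demand} is $D(p)=\frac1I\sum_ix_i(p)$. We call $p$ an \emph{equilibrium price} if
\[
p\in c(D(p))+\mathcal N_A(D(p)),
\]
where the normal cone $\mathcal N_A$ is empty outside $A$.

\begin{proposition}\label{pr:price}
Under Asm.~\ref{as:1}, an equilibrium price exists if and only if the game has a feasible profile. In that case the SVWE is unique, and equals $(x_i(p))_i$ for every equilibrium price $p$.
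\end{proposition}
\begin{proof}See Appendix~\ref{a:price}.\end{proof}

An equilibrium price is thus a short description of the whole SVWE: any one action is recovered from it by one projection.

Our algorithms first \emph{preprocess} $F$ and the types. They then receive \emph{queries} $(c,A)$. We count bit operations with random access to memory, and put
\[
\lambda=L+\log_2I.
\]

\section{Computing Equilibria of a Large Game}\label{s:main}

\subsection{Exact classification of players}

We group players by the constraints that bind at a given price. Call $B\subset\{1,\dots,K\}$ a \emph{basis} if the rows $F_B$ are linearly independent; the empty set is allowed. Put $G_B=F_BF_B^\top$, and let $\Pi_B$ be the orthogonal projector onto $\ker F_B$. In blocks indexed by $B$ and its complement, define
\[
M_B=\begin{pmatrix}-G_B^{-1}&0\\-F_{B^c}F_B^\top G_B^{-1}&\Id\end{pmatrix},\qquad
N_B=-M_BF,\qquad \theta_{i,B}=\frac{M_B(f_i-Fy_i)}{\sigma_i}.
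\]
For a pair $e=(B,j)$, let $n_e$ be row $j$ of $N_B$, and let $\theta_{i,e}$ be entry $j$ of $\theta_{i,B}$. We call $\theta_{i,e}$ a \emph{threshold} of player $i$.

\begin{lemma}\label{lm:status}
Under Asm.~\ref{as:1}, one can declare each inequality in the systems
\begin{equation}\label{eq:orthant}
\theta_{i,B}\ge N_Bp
\end{equation}
weak or strict, by a rule depending only on $F$, $B$ and the row, so that for every $i$ and $p$ exactly one basis $B$ satisfies its system. We call it the \emph{status} of $i$ at $p$. Whenever \eqref{eq:orthant} holds weakly,
\begin{equation}\label{eq:resp}
x_i(p)=z_{i,B}-\sigma_i\Pi_Bp,\qquad z_{i,B}=\Pi_By_i+F_B^\top G_B^{-1}f_{i,B}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{a:status}.\end{proof}

\begin{corollary}[Clustering without error]\label{co:merge}
Let $p$ be an equilibrium price. Replace the players of each status at $p$ by one population of the same total size, whose type is the mean of their types. The resulting game has at most $2^K$ populations and the same aggregate SVWE.
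\end{corollary}
\begin{proof}
After multiplication by $\sigma_i$, \eqref{eq:orthant} is linear in the type, so the mean type satisfies it weakly. Formula \eqref{eq:resp} is also linear in the type. Hence the demand at $p$ is unchanged, and $p$ remains an equilibrium price.
\end{proof}

These groups depend on the unknown price. However, the left side of \eqref{eq:orthant} depends only on the player, and the right side only on the price. Each group is therefore the part of a \emph{fixed} point set that lies in an orthant, and its mean type can be found without listing its members. This is where isotropy and the common matrix are used.

\subsection{Exact SVWE}

Put $\kappa=\sum_{j\le K}\binom{\lceil\log_2I\rceil}{j}$.

\begin{theorem}[Exact SVWE]\label{th:exact}
Under Asm.~\ref{as:1}, the players can be preprocessed deterministically in time $I\,2^{O(K)}\kappa\,\pl$ so that every query $(c,A)$ is answered in time
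\begin{equation}\label{eq:time}
2^{O(K)}\kappa\,\pl .
\end{equation}
The answer either reports that no profile is feasible, or gives an exact equilibrium price, the exact aggregate SVWE and the populations of Cor.~\ref{co:merge}. A player can be added or removed in amortized time \eqref{eq:time}. The implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{a:exact}.\end{proof}

For fixed $F$, we have $\kappa=O(\log^KI)$, so \eqref{eq:time} is polylogarithmic in $I$ when $L$ is. If $K=o(\log I)$ and $L=I^{o(1)}$, it is still $I^{o(1)}$. No interior feasible profile is required.

\subsection{From SVWE to VNE}

\begin{assumption}\label{as:2}
The matrix $F$ and an integer $R\ge1$ are fixed. For all $i$, we have $\sigma_i\le R$, and $\|x\|\le R$ on $\X_i$. Under this assumption, implied constants and exponents may depend on $F$ and $R$.
\end{assumption}

When the slopes of the tariff are bounded, an atomic player faces a marginal price within $O(1/I)$ of the common one. This can change her status only if she is close to a threshold. Define the \emph{crowding} $\mu$ as the largest number of players whose thresholds $\theta_{i,e}$, for one pair $e$ with $n_e\ne0$, lie in one interval of length $1/I$. It does not depend on the tariff.

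\begin{theorem}[VNE to high precision]\label{th:nash}
Under Asms.~\ref{as:1} and~\ref{as:2}, preprocessing in time $I\pl$ allows the following answers in time $(\mu\lambda)^{O(1)}$. Let $(c,A)$ be a feasible query with convex costs of slopes at most $R$, and let $X^*$ be its aggregate SVWE.

(1) Suppose that each $X_t^*$ is at distance more than $R^3/I$ from the breakpoints of $c_t$, as always holds for affine costs. Then the VNE is unique, and its aggregate is returned within $2^{-L}$. The action of any given player is then obtained within $2^{-L}$ in time $\pl$.

(2) Suppose that $A=\R^T$, with no condition on breakpoints. Then the algorithm returns $2T$ algebraic numbers that determine an exact VNE for costs $c_t(\cdot+\delta_t)$, for some $\delta$ with $\|\delta\|\le2^{-L}$.
\end{theorem}

\begin{proposition}[Random preferences are not crowded]\label{pr:crowd}
Under Asms.~\ref{as:1} and~\ref{as:2}, fix the $f_i$ and $\sigma_i$, and let $2^L\ge I$. Let the $y_i$ be independent random vectors of norm at most $R$ and density at most $R$, rounded to $L$ binary places. Then $\mu=O(\log I)$ with probability at least $1-1/I$.
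\end{proposition}
\begin{proof}Both results are proved in Appendix~\ref{a:nash}.\end{proof}

On this single event, the query time in Thm.~\ref{th:nash} is $\pl$ for all the queries it covers, even adaptively chosen ones. Part (2) includes equilibria at breakpoints, where the Nash operator need not be monotone \cite[Ex.~1]{WJBO}.

\subsection{Limits of preprocessing}

The \emph{Orthogonal Vectors conjecture} says that for each $\epsilon>0$ there is $C$ with the following property: no algorithm decides in time $O(n^{2-\epsilon})$ whether two sets of $n$ vectors in $\{0,1\}^{C\log n}$ contain an orthogonal pair, one from each set. It follows from the Strong Exponential Time Hypothesis \cite{Wil}. We write $\log^*$ for the iterated logarithm.

\begin{theorem}[Conditional lower bounds]\label{th:hard}
Assume this conjecture, and fix $\gamma\ge1$ and $0<\epsilon<1$. There is $C$ such that no algorithm with preprocessing time $I^\gamma\pl$ and query time $I^{1-\epsilon}\pl$ computes either of the following within $2^{-L}$, even for $A=\R^T$:

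(1) the aggregate SVWE, for action sets \eqref{eq:ev}, constant costs and $T\le C\log I$;

(2) the aggregate VNE, for action sets $\{x\ge0:\sum_tx_t\le m_i\}$, affine costs with slopes in $[0,1]$ and $T\le C^{\log^*I}$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:hard}.\end{proof}

In case (2), $K=T+1=o(\log I)$, and the proof uses polylogarithmic $L$. On the same games, Thm.~\ref{th:exact} gives the exact SVWE in time $I^{o(1)}$.

The reduction also applies to $T=1$. If Thm.~\ref{th:nash}(1) held without the factor $\mu$, one could detect an incidence between $n$ points and $n$ lines in time $n\log^{O(1)}n$, for integer coordinates, slopes and intercepts of $O(\log n)$ bits. This is Hopcroft's problem, for which the best exponent we know is $4/3$ \cite{CZ}.

\section{Application to Demand Response}\label{s:appli}

\subsection{Fleets over a long horizon}

By Thm.~\ref{th:hard}(1), a bound polynomial in $T$ and $\log I$ is unlikely for arbitrary sets \eqref{eq:ev}. Such a bound does hold for a narrower class. A \emph{standard vehicle} is connected during an interval $W_i$ of periods, has a constant power limit $P_i$, and needs energy $0<m_i\le P_i|W_i|$. Its bounds in \eqref{eq:ev} are $0$ and $P_i$ on $W_i$, and zero elsewhere. Its preferred profile $y_i$ charges at full power from arrival until $m_i$ is reached. The values $W_i,P_i,m_i,\sigma_i$ may all differ between vehicles.

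\begin{theorem}[Standard vehicles]\label{th:fleet}
Under Asm.~\ref{as:1}, a fleet of standard vehicles can be preprocessed in time $I(T\lambda)^{O(1)}$. For every query, infeasibility is then detected, or an equilibrium price and the aggregate SVWE are computed exactly, in time $(T\lambda)^{O(1)}$. The exponents are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{a:fleet}.\end{proof}

\subsection{Globally optimal prices}

Let $A=\R^T$. The operator chooses a tariff whose equilibrium price must lie in a fixed nonempty rational polytope $\mathcal P$, which may express price caps. The possible outcomes are exactly the pairs $(p,D(p))$ with $p\in\mathcal P$, since any price $p$ is reached by adding constants to the $c_t$. We consider the bi-level problem
\begin{equation}\label{eq:bilevel}
\max_{p\in\mathcal P}\ \Psi(p,D(p))+\ip{\xi}{p-\Gamma D(p)},
\end{equation}
where $\Psi$ is any polynomial of degree at most two, and $\Gamma$ is a nonnegative diagonal matrix. If $\xi$ is the inflexible base load, this includes, up to a constant, the profit
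\[
\ip p{X+\xi}-\sum_t\Big(b_t(X_t+\xi_t)+\tfrac12\Gamma_{tt}(X_t+\xi_t)^2\Big),\qquad X=D(p).
\]
The objective is in general neither concave nor differentiable, and it can have of the order of $I^T$ quadratic pieces.

\begin{theorem}[Exact global optimum]\label{th:price}
Fix $\mathcal P$. Under Asms.~\ref{as:1} and~\ref{as:2}, preprocessing in time $I\pl$ allows the following. A query gives $\Psi$ and $\Gamma$, with encoding length at most $L$ and coefficients at most $R$ in absolute value, and $\xi\in[-R,R]^T$ with $4L$ binary places. The algorithm always returns an exact global maximizer of \eqref{eq:bilevel}.

If the players, $\Psi$ and $\Gamma$ are fixed, and $\xi$ is the rounding of a random vector in $[-R,R]^T$ with density at most $\rho$, then the expected query time is $O(\rho\,\pl)$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:bilevel}.\end{proof}

The population is arbitrary here, and may be crowded. The algorithm subdivides the price set and discards cubes that cannot contain a stationary point. The main step shows that, at every scale, the expected number of remaining cubes is bounded independently of $I$.

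\section{Conclusion}

For a fixed constraint matrix and isotropic quadratic utilities, heterogeneity does not force a loss of precision. Exact Wardrop equilibria take polylogarithmic time per tariff. Under the stated boundedness and randomness conditions, so do precise Nash equilibria and globally optimal prices.

These are complexity results, and we report no experiments. The factor exponential in $K$ makes the general bound impractical at $T=24$. Two cases remain open: Nash equilibria near breakpoints in the presence of coupling constraints, and global pricing under hard constraints on the loads.

\appendices

\section{Proof of Prop.~\ref{pr:price}: Equilibrium Prices}\label{a:price}

Put $V(X)=\sum_t\int_0^{X_t}c_t$. The SVWE inequality is the optimality condition for minimizing the strictly convex function $IV(X)-\sum_iu_i(x_i)$ over feasible profiles. This gives existence and uniqueness when the game is feasible. All constraints are linear, so multipliers exist. Thus $x$ is optimal if and only if $x_i=x_i(c(X)+\nu)$ for all $i$ and some $\nu\in\mathcal N_A(X)$. This proves the proposition. \qed

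We record the dual problem for later use. Intersect $A$ with a cube of side $2^{\pl}$ whose interior contains all the $\X_i$, and call the result $A'$. This does not change the equilibrium prices. If $A'$ is empty, which is tested by linear programming, the game is infeasible. Otherwise define the finite convex function
\begin{equation}\label{eq:dual}
\Phi(p)=\frac1I\sum_i\max_{x\in\X_i}\big(u_i(x)-\ip px\big)+\max_{Y\in A'}\big(\ip pY-V(Y)\big).
\end{equation}
Its subgradients are the vectors $Y-D(p)$ with $Y$ a maximizer in the last term, that is, with $p\in c(Y)+\mathcal N_{A'}(Y)$. Its minimizers are therefore exactly the equilibrium prices.

\section{Proof of Lemma~\ref{lm:status}: Status of a Player}\label{a:status}

Drop the index $i$, and put $q=(f-Fy)/\sigma+Fp$, so that $M_Bq=\theta_B-N_Bp$. For $x=y-\sigma(p+F_B^\top\pi)$ we have
\[
(f-Fx)/\sigma=q+FF_B^\top\pi .
\]
The constraints in $B$ are tight exactly when $\pi=-G_B^{-1}q_B$, and then $x$ is the right side of \eqref{eq:resp}. The entries of $M_Bq$ are the multipliers $\pi$ on $B$, and the slacks divided by $\sigma$ outside $B$. So $M_Bq\ge0$ gives the optimality conditions for the projection, which proves \eqref{eq:resp}. Conversely, by Carath\'eodory's theorem, the projection has a multiplier supported on independent active rows. Hence $M_Bq\ge0$ for at least one basis.

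Now replace $f$ by $f+\sigma v(\varepsilon)$, where $v(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^K)$ and $\varepsilon>0$. The polytope stays nonempty, and $q$ becomes $q+v(\varepsilon)$. Call $B$ a status if
\begin{equation}\label{eq:lex}
M_B(q+v(\varepsilon))>0\quad\text{for all small }\varepsilon>0.
\end{equation}
Some basis satisfies the weak inequality along a sequence $\varepsilon\to0$. Since $M_B$ is invertible, each entry is a nonzero polynomial in $\varepsilon$, so this basis satisfies \eqref{eq:lex}. Any status is precisely the active set of the perturbed projection for small $\varepsilon$. It is therefore unique.

Finally, row $j$ of \eqref{eq:lex} says $(M_Bq)_j\ge0$ if the first nonzero entry of row $j$ of $M_B$ is positive, and $(M_Bq)_j>0$ otherwise. This is the required rule. \qed

\section{Proof of Thm.~\ref{th:exact}: Exact SVWE}\label{a:exact}

\begin{lemma}[Orthant sums \cite{Ben,Mon}]\label{lm:range}
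Take at most $2^h$ points in $\R^k$ with vector weights, and put $b(h,k)=\sum_{j\le k}\binom hj$. There is a tree in which each point belongs to at most $2b(h,k)$ nodes, and which gives the total weight in any upper orthant by visiting at most $2b(h,k)$ nodes. Each inequality of the orthant may be weak or strict.
\end{lemma}
\begin{proof}
For $k=0$ store the total weight, and for one point store that point. Otherwise split the points into two halves by coordinate $k$. Store the $k$-dimensional trees of both halves and the $(k-1)$-dimensional tree of the upper half.

Test the lowest point of the upper half against inequality $k$. If it passes, query the upper half in dimension $k-1$ and the lower half in dimension $k$. If it fails, query only the upper half in dimension $k$. Both counts obey $Q(h,k)\le1+Q(h-1,k)+Q(h-1,k-1)$, with value $1$ when $hk=0$. Hence $Q\le2b-1$.
\end{proof}

\begin{lemma}[From demand to equilibrium]\label{lm:solve}
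Suppose that $\R^T$ is covered by finitely many polyhedra on which $D$ is affine. Suppose that each defining inequality and each affine map has encoding length at most a known $\ell\ge\lambda$. Then $\ell^{O(1)}$ bit operations and exact evaluations of $D$ suffice to find an equilibrium price or show that none exists.
\end{lemma}
\begin{proof}
The set $P$ of equilibrium prices is convex, since it is the set of minimizers of \eqref{eq:dual}. Choose a piece of $D$, an affine piece of each $c_t$, and at most $T$ inequalities of $A$ with independent normals $v_l$. Impose on $(p,\nu)$ that $p$ and $D(p)$ lie in the chosen pieces, that $D(p)\in A$ with the chosen inequalities tight, and that
\[
p-c(D(p))=\sum_l\nu_lv_l,\qquad\nu\ge0.
\]
This is a polyhedron in at most $2T$ variables, each of whose inequalities has length $\ell^{O(1)}$. By Carath\'eodory's theorem, $P$ is the union of the projections of these polyhedra.

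By Cramer's rule, $P$ is empty or meets a known cube $U$ of side $2^{\ell^{O(1)}}$. Moreover, $P\cap U$ is the convex hull of finitely many points of length $\ell^{O(1)}$. It can therefore be described by inequalities of length $\ell^{O(1)}$ \cite[Lemma 6.2.4]{GLS}. For a polyhedron with such a bound and a strong separation oracle, one can find a point or establish emptiness in oracle-polynomial time \cite[Thm.~6.4.1]{GLS}. The number of inequalities does not matter.

It remains to separate a point $p\in U$ from $P\cap U$. Evaluate $D(p)$ and test $p\in P$ by linear programming. If the test fails, find a maximizer $Y$ in \eqref{eq:dual}. With one variable per affine piece of each $c_t$, this is a convex quadratic program, solvable exactly in polynomial time \cite{KTK}. Then $g=Y-D(p)$ is nonzero, and $\ip g{p'-p}\le\Phi(p')-\Phi(p)<0$ for all $p'\in P$.
\end{proof}

To prove the theorem, build for each basis $B$ the tree of Lemma~\ref{lm:range} on the points $\theta_{i,B}$, with weights $(1,f_i,y_i,\sigma_i)$. All partial sums have length $\pl$, because the types have the common denominator $2^L$. Sorting at each node gives the stated preprocessing time.

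By Lemma~\ref{lm:status}, one orthant query per basis gives the size and total type of each status group at $p$. By \eqref{eq:resp}, these give $D(p)$ exactly. They also give the positive semidefinite matrix
\begin{equation}\label{eq:H}
H(p)=\frac1I\sum_i\sigma_i\Pi_{B_i(p)},
\end{equation}
where $B_i(p)$ is the status of $i$.

The polyhedra $\{p:N_{B_i}p\le\theta_{i,B_i}\ \forall i\}$, over all assignments of bases to players, cover $\R^T$. On each of them, $D$ is a sum of at most $2^K$ affine maps of length $\pl$. So Lemma~\ref{lm:solve} applies with $\ell=2^K\pl$, which gives \eqref{eq:time}. A last evaluation gives the aggregate SVWE and the populations.

For insertions, keep $O(\log I)$ structures whose sizes are distinct powers of two, and merge equal sizes by rebuilding \cite{BS}. A deletion is an insertion with the opposite weight. Rebuild everything when the number of updates since the last full rebuild reaches half of the population. These changes cost a factor $O(\log I)$, and replace $\kappa$ by $O(\kappa)$. \qed

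\section{Proofs of Thm.~\ref{th:nash} and Prop.~\ref{pr:crowd}: Computing a VNE}\label{a:nash}

\emph{Step 1: location of the VNEs.} We recall the argument of \cite[Thm.~1]{JWBO}. Let $x$ be a VNE and $x^*$ the SVWE. Adding their inequalities and using the monotonicity of $c$ gives
\[
\frac1R\|x-x^*\|^2\le\frac1I\sum_i\ip{a_i\circ x_i}{x_i^*-x_i}\le\frac{R^2}{\sqrt I}\|x-x^*\|.
\]
Therefore
\begin{equation}\label{eq:near}
\|X-X^*\|\le R^3/I.
\end{equation}

\emph{Step 2: atomic demand.} For $a\in[0,R]^T$, put $u_i^a(x)=u_i(x)-\ip{a\circ x}{x}/(2I)$. Let $x_i(p,a)$ maximize $u_i^a(x)-\ip px$ on $\X_i$, let $\varphi_i(p,a)$ be the maximum, and put $D(p,a)=\frac1I\sum_ix_i(p,a)$. The optimality conditions give
\[
x_i(p,a)=x_i\big(p+\tfrac1Ia\circ x_i(p,a)\big),
\]
and the price on the right is within $R^2/I$ of $p$.

Call player $i$ \emph{marginal at $p_0$} if
\[
|\theta_{i,e}-\ip{n_e}{p_0}|\le\|n_e\|(R^4+R^2)/I\quad\text{for some $e$ with }n_e\ne0.
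\]
There are $O(\mu)$ such players, and sorted lists of thresholds report them in time $\mu\pl$. If $I<2R^2$, declare all players marginal.

Any other player keeps her status $B$ throughout the ball of radius $(R^4+R^2)/I$ around $p_0$. For $\|p-p_0\|\le R^4/I$, formula \eqref{eq:resp} then yields
\begin{equation}\label{eq:series}
x_i(p,a)=\sum_{k\ge0}\Big(-\frac{\sigma_i}I\Pi_B\operatorname{diag}(a)\Big)^k(z_{i,B}-\sigma_i\Pi_Bp).
\end{equation}
The matrix has norm at most $R^2/I\le1/2$, and the last factor has norm at most $R$.

Fix any $\ell=\pl$ in advance. For each $i$ and $B$, truncate \eqref{eq:series}, and substitute the result in $u_i^a(x)-\ip px$. This gives polynomials in $(p,a)$ for the action and the payoff. Keep $\pl$ terms and round the coefficients to $\pl$ binary places, so that both errors are at most $2^{-\ell}$ whenever \eqref{eq:series} applies and $\|p\|\le2^\ell$. Since $T$ is fixed, there are $\pl$ coefficients. Store them as additional weights in the trees.

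At a query, sum these polynomials according to the statuses at $p_0$. Subtract those of the marginal players, and add their exact actions and payoffs. Taking $p_0=p$, we obtain $D(p,a)$ and $\frac1I\sum_i\varphi_i(p,a)$ within $2^{-\ell}$, in time $\mu\pl$.

\emph{Step 3: part (1).} Compute $X^*$ by Thm.~\ref{th:exact}. Let $\bar c$ be the affine tariff that agrees with $c$ near $X^*$, and let $a$ be its vector of slopes. Both tariffs have the same SVWE. Applying \eqref{eq:near} to both shows that they have the same VNEs. For $\bar c$, \eqref{eq:vi} is the SVWE inequality with utilities $u_i^a$. So the VNE $\hat x$ is unique. The argument of Appendix~\ref{a:price} applies to these utilities, and we write $\Phi_a$ for the dual function.

Its minimizers are the prices with
\[
\nabla u_i^a(\hat x_i)-p\in\mathcal N_{\X_i}(\hat x_i)\ \ \forall i,\qquad p-\bar c(\hat X)\in\mathcal N_A(\hat X).
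\]
These conditions are linear inequalities with integer normals of length $\pl$ and real right sides of absolute value at most $2^{\pl}$. By Cramer's rule, some minimizer $\hat p$ has norm at most $2^{\pl}$.

For any $p$, strong concavity gives
\[
\varphi_i(p,a)-\varphi_i(\hat p,a)+\ip{\hat x_i}{p-\hat p}\ge\frac1{2R}\|x_i(p,a)-\hat x_i\|^2 .
\]
Also, $\hat X$ is a subgradient at $\hat p$ of the last term of $\Phi_a$. Hence
\[
\Phi_a(p)-\Phi_a(\hat p)\ge\frac1{2RI}\sum_i\|x_i(p,a)-\hat x_i\|^2 .
\]

A convex function given by an approximate value oracle can be minimized over a ball in time polynomial in the dimension and the encoding lengths of the radius and accuracy \cite[Thm.~4.3.13]{GLS}. We ask for accuracy $2^{-2L}/(8RI)$. All requests to the oracle then have length at most some $\ell=\pl$, known in advance, so Step 2 answers them. At the resulting price $p$, every $x_i(p,a)$ is within $2^{-L-1}$ of $\hat x_i$. One more evaluation gives the aggregate.

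\emph{Step 4: part (2).} Some VNE has the same subgradient $a_i=a$ for all players. Indeed, with this restriction the correspondence in \eqref{eq:vi} is still upper hemicontinuous with nonempty compact convex values, so Kakutani's theorem applies. By \eqref{eq:near}, its aggregate $Y$ and its subgradient satisfy
\begin{equation}\label{eq:region}
\|Y-X^*\|\le R^3/I,\qquad a_t\in\partial c_t(Y_t)\ \ \forall t,
\end{equation}
and $D(c(Y),a)=Y$.

Apply Step 2 once, with $p_0=c(X^*)$. It gives a function $\widetilde D$ such that $\widetilde D(c(Y),a)$ is within $2^{-L-1}$ of $D(c(Y),a)$ throughout \eqref{eq:region}. Hence \eqref{eq:region} has a solution with
\begin{equation}\label{eq:fix}
\|\widetilde D(c(Y),a)-Y\|\le2^{-L-1}.
\end{equation}

The function $\widetilde D$ is a polynomial plus the weighted responses of $O(\mu)$ players. By the optimality conditions, each response is a rational function of bounded degree on each of $O(1)$ sets, defined by polynomial inequalities of bounded degree. In fixed dimension, the realizable sign conditions of a family of polynomials, with an algebraic sample point for each, can be computed in time polynomial in their number, degrees and bit length \cite{BPR}. Enumerate the pieces and breakpoints of $c$ and the sign conditions of the marginal players. For each choice, clear denominators in \eqref{eq:fix} and apply the same algorithm. This finds a solution $(Y,a)$ of \eqref{eq:region}--\eqref{eq:fix} in time $(\mu\lambda)^{O(1)}$.

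Put $\delta=Y-D(c(Y),a)$, so $\|\delta\|\le2^{-L}$. At the load $D(c(Y),a)$, the tariff $c(\cdot+\delta)$ has value $c(Y)$ and subgradient $a$. Thus $(x_i(c(Y),a))_i$ is a VNE for that tariff. \qed

\emph{Proof of Prop.~\ref{pr:crowd}.} Fix $e$ with $n_e\ne0$. Up to a deterministic term, $\theta_{i,e}=\ip{n_e}{y_i}/\sigma_i$. It lies in a given interval of length $1/I$ only if the unrounded $y_i$ lies in a slab of width $O(1/I)$. This has probability $O(1/I)$. Conditionally on $y_i$, the probability that $k$ other players have thresholds in $[\theta_{i,e},\theta_{i,e}+1/I]$ is therefore at most $C^k/k!$, for a constant $C$. Take $k=O(\log I)$ large enough, and a union bound over $i$ and $e$. \qed

\section{Proof of Thm.~\ref{th:hard}: Lower Bounds}\label{a:hard}

In both parts, we encode $I$ vectors as players and test with $\pl$ queries whether a new vector is orthogonal to one of them. Given two sets of $n$ vectors, split the first into groups of size $I=n^{1/(2\gamma)}$ and preprocess each group. Test every vector of the second set against every group. Up to polylogarithmic factors, the total time is
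\[
(n/I)\big(I^\gamma+nI^{1-\epsilon}\big)\le n^{3/2}+n^{2-\epsilon/(2\gamma)}.
\]

(1) Encode a nonzero $\alpha_i\in\{0,1\}^T$ by $\X_i=\{0\le x\le\alpha_i:\sum_tx_t=1\}$, $y_i=0$ and $\sigma_i=1$. Given $v\in\{0,1\}^T$, set $c_t=0$ if $v_t=1$, and $c_t=2$ otherwise. The marginal disutility is at most $1$. So player $i$ uses only free resources if $\ip{\alpha_i}v>0$, and only costly ones otherwise. The aggregate load on costly resources, multiplied by $I$, counts the vectors orthogonal to $v$. Since $\log n=2\gamma\log I$, the time above contradicts the conjecture for large $C$.

(2) We use a theorem of Chen \cite{Chen}. Under the same conjecture, detecting an orthogonal pair among integer vectors with $O(\log n)$-bit entries, in dimension $2^{O(\log^*n)}$, requires time $n^{2-o(1)}$.

Take points $(\alpha_i,\beta_i)\in\mathbb Z^T\times\mathbb Z$ with entries at most $M\ge1$ in absolute value. We count those with $\beta_i=\ip v{\alpha_i}+v_0$, where $v_0\pm1$ and the entries of $v$ are integers with the same bound. Orthogonality is the case $\beta_i=v_0=0$, and Hopcroft's problem is the case $T=1$.

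Let $\eta$ be the largest power of two not exceeding $1/(16MI)$. Define the players by
\[
\sigma_i=1,\qquad y_{i,t}=2+\eta\alpha_{i,t},\qquad m_i=T+\eta(1-\eta M)\sum_t\alpha_{i,t}-\eta^2\beta_i .
\]
Given $(v,v_0)$, put
\[
w_t=1-\eta(M+v_t),\qquad a_t=I\Big(\frac1{w_t}-1\Big),\qquad p_t=2-\frac{T-\eta^2v_0}{\sum_sw_s}.
\]
Then $w_t\in[7/8,1]$, $a_t\in[0,1/4]$, and
\[
\ip w{y_i-p}-m_i=\eta^2\big(\beta_i-\ip v{\alpha_i}-v_0\big).
\]
Let $\nu_i$ be the positive part of this number, divided by $\sum_tw_t$. We have $y_{i,t}-p_t>1/2>\nu_i$. In the notation of Appendix~\ref{a:nash}, the optimality conditions therefore give $x_i(p,a)_t=w_t(y_{i,t}-p_t-\nu_i)$. Summing,
\[
I\sum_tD_t(p,a)=\sum_im_i-\eta^2\sum_i\big(\ip v{\alpha_i}+v_0-\beta_i\big)^+ .
\]
For an integer $k$, the quantity $(k+1)^+-2k^++(k-1)^+$ is $1$ if $k=0$, and $0$ otherwise. So three values of $D(p,a)$, each within $\eta^2/(10IT)$, determine the count.

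It remains to obtain $D(p,a)$ from VNE queries. Given an estimate $Y$, query the affine tariff $c(X)=p+a\circ(X-Y)$. Its aggregate VNE $Y'$ satisfies $Y'=D(p+a\circ(Y'-Y),a)$. Since $D(\cdot,a)$ is $1$-Lipschitz,
\[
\|Y'-D(p,a)\|\le\tfrac14\|Y'-Y\|,\qquad\text{hence}\qquad\|Y'-D(p,a)\|\le\tfrac13\|Y-D(p,a)\|.
\]
Thus $O(\log(MIT))$ queries suffice, with answers rounded to $O(\log(MIT))$ bits. All encoding lengths are polylogarithmic in $n$, so the time above contradicts Chen's theorem. \qed

\section{Proof of Thm.~\ref{th:fleet}: Standard Vehicles}\label{a:fleet}

Sort the vehicles into $O(T^3)$ classes according to $W=W_i$ and $j=\lceil m_i/P_i\rceil$. Within a class, represent a vehicle by the planar point $(\alpha,\beta)=(m_i,P_i)/\sigma_i$. The vector $\hat y=y_i/\sigma_i$ equals $\beta$ in the first $j-1$ periods of $W$, then $\alpha-(j-1)\beta$ in one period, and then $0$. For $t\in W$,
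\[
x_i(p)_t/\sigma_i=\min\{\beta,(\hat y_t-p_t+\nu)^+\},
\]
where we take the least $\nu$ for which these numbers sum to $\alpha$.

Partition $W$ into $W^0,W',W^1$ according to whether $\hat y_t-p_t+\nu$ lies in $(-\infty,0]$, $(0,\beta]$ or $(\beta,\infty)$. A root $\nu$ is the least one exactly when $W'\neq\emptyset$. In that case,
\[
|W'|\,\nu=\alpha-|W^1|\beta-\sum_{t\in W'}(\hat y_t-p_t).
\]
Substitute this expression into the defining inequalities. The vehicles with a given partition are then those whose points lie in an intersection of $O(T)$ open or closed half-planes. The normals of these half-planes are integer vectors with entries $O(T^2)$. On this polygon, the response is linear in $(m_i,P_i,\sigma_i)$.

Fix $p$. The vector $\hat y$ is constant on each of the three parts of $W$, so on each part the partition is given by two cuts in the order of the prices. There are thus $O(T^4)$ candidate partitions, which we list without repetition.

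For each class and each of the $O(T^4)$ possible normals $n$, build the planar tree of Lemma~\ref{lm:range} in the coordinates $\alpha$ and $\ip n{(\alpha,\beta)}$, with weights $(m_i,P_i,\sigma_i)$. Cut a polygon along its vertical sides and the vertical lines through its vertices. This gives $O(T)$ pieces, each lying in an open vertical strip or on a vertical line, between at most two other lines. The indicator of each piece is a signed sum of $O(1)$ orthants in these coordinates. So $D(p)$ is computed exactly in time polynomial in $T$, $\lambda$ and the length of $p$.

The only new denominators in the formulas for the responses are the numbers $|W'|\le T$. Lemma~\ref{lm:solve} therefore applies with $\ell=(T\lambda)^{O(1)}$. \qed

\section{Proof of Thm.~\ref{th:price}: Globally Optimal Prices}\label{a:bilevel}

Constants in this appendix depend only on $F$, $R$ and $\mathcal P$. We store the trees of Appendix~\ref{a:exact} and the sorted lists of thresholds.

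Evaluate the objective at the vertices of $\mathcal P$, and treat each other face separately, including $\mathcal P$ itself. Parametrize the affine hull of a face of dimension $k$ by $p=p_0+Es$, with fixed rational $p_0$ and $E$, so that the image of $[0,1]^k$ contains the face. Let $J(s)$ be the objective.

Put $v_e=E^\top n_e$, and keep only the pairs $e$ with $v_e\ne0$. The \emph{wall} $(i,e)$ is the hyperplane $\{s:\ip{n_e}{p_0+Es}=\theta_{i,e}\}$. A point on no wall is \emph{regular}. Statuses are constant near a regular point, so, with $H$ as in \eqref{eq:H},
\begin{equation}\label{eq:grad}
\nabla J(s)=E^\top\big[\nabla_p\Psi-H\nabla_X\Psi+(\Id+H\Gamma)\xi\big].
\end{equation}

Thresholds are rational numbers with denominators $O(2^{2L})$. So there is a power of two $h_0=\Theta(2^{-4L})$ such that a cube of side $h_0$ meets at most one distinct wall for each $e$.

We use closed dyadic cubes $Q\subset[0,1]^k$ of side $h\ge h_0$. In each we choose a regular point $s_Q$, independently of $\xi$. To find it, try more points than there are pairs $e$, on a short segment transverse to all walls; each $e$ excludes at most one of them.

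\emph{Step 1: a test for stationary points.} Let $2Q$ be the open concentric cube of side $2h$. Let $m_e(Q)$ be the fraction of players $i$ whose wall $(i,e)$ meets $2Q$. Two binary searches give this number. For a large constant $C_0$, define the zonotope
\[
Z_Q=C_0\Big(h[-1,1]^k+\sum_em_e(Q)\,[-v_e,v_e]\Big).
\]
We claim that
\begin{equation}\label{eq:zono}
\nabla J(s)-\nabla J(s_Q)\in Z_Q\quad\text{for every regular }s\in2Q.
\end{equation}

Fix a player $i$. After a small move of its endpoints, the segment from $s_Q$ to $s$ crosses her distinct walls one at a time, and each at most once. Her response is continuous, piecewise affine and $O(1)$-Lipschitz in $s$. Across a wall with normal $v_e$, its Jacobian therefore changes by $wv_e^\top$ for some $\|w\|=O(1)$. Averaging over players and transposing gives
\[
E^\top\big(H(s)-H(s_Q)\big)=\sum_ev_ew_e^\top,\qquad\|w_e\|=O(m_e(Q)).
\]
In \eqref{eq:grad}, the quantities $H$, $\nabla_X\Psi$ and $\Gamma\xi$ are bounded, and $\nabla_p\Psi$ and $\nabla_X\Psi$ vary by $O(h)$ on $2Q$. This proves \eqref{eq:zono}.

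At a local maximizer of the locally Lipschitz function $J$, zero lies in the convex hull of the limits of gradients at regular points \cite[Prop.~2.3.2 and Thm.~2.5.1]{Cla}. The set $Z_Q$ is closed, convex and symmetric. So every cube containing a local maximizer passes the test
\begin{equation}\label{eq:test}
\nabla J(s_Q)\in Z_Q .
\end{equation}
The test takes time $\pl$. It needs one evaluation of $D$ and $H$, $O(1)$ binary searches, and a linear program of constant size.

\emph{Step 2: the algorithm.} Start from $[0,1]^k$. Split every cube that passes \eqref{eq:test} into $2^k$ cubes, down to side $h_0$. The walls cut each final passing cube into $O(1)$ closed cells. On each cell $D$ is affine, and one evaluation at an interior point gives its formula.

Maximize the quadratic $J$ on the part of each cell that maps into $\mathcal P$. This is done exactly by enumerating faces, because a maximizer on a face of least dimension is the unique stationary point on the affine hull of that face. Return the best point found.

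A global maximizer of \eqref{eq:bilevel} is a vertex of $\mathcal P$ or lies in the relative interior of another face. In the second case it is a local maximizer of the corresponding $J$, so no cube containing it is discarded. The output is therefore always exact.

\emph{Step 3: few cubes pass.} We first show that, at each scale $h$,
\begin{equation}\label{eq:vol}
\sum_Q\operatorname{vol}_k(Z_Q)=O(1),
\end{equation}
where the sum is over all dyadic cubes of side $h$.

The volume of a zonotope $\sum_j[-g_j,g_j]$ is $2^k$ times the sum of the absolute determinants of all $k$-subsets of its generators. A nonzero term for $Z_Q$ uses $r$ linearly independent normals $v_{e_1},\dots,v_{e_r}$ and $k-r$ coordinate vectors, for some $0\le r\le k$. It is $O\big(h^{k-r}\prod_lm_{e_l}(Q)\big)$. Now
\[
\sum_Q\prod_{l=1}^rm_{e_l}(Q)=\frac1{I^r}\sum_{i_1,\dots,i_r}\#\{Q:\ 2Q\text{ meets all the walls }(i_l,e_l)\}.
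\]
The normals are independent and come from a fixed finite set. So the counted cubes lie within $O(h)$ of an affine subspace of codimension $r$, and there are $O(h^{r-k})$ of them. Each of the $O(1)$ subsets of generators thus contributes $O(1)$, which proves \eqref{eq:vol}.

Let $\xi'$ be the unrounded random vector, so $\|\xi-\xi'\|=O(h)$. Fix $Q$. The matrix $H$ at $s_Q$ does not depend on $\xi'$. Since $H$ and $\Gamma$ are positive semidefinite, $\det(\Id+H\Gamma)\ge1$. Hence $(\Id+H\Gamma)\xi'$ has density at most $\rho$ and bounded support, and its image under $E^\top$ has density $O(\rho)$.

By \eqref{eq:grad}, the test \eqref{eq:test} forces this image into a fixed translate of a constant multiple of $Z_Q$. So $Q$ passes with probability $O(\rho\operatorname{vol}_kZ_Q)$. By \eqref{eq:vol}, the expected number of passing cubes is $O(\rho)$ at each of the $O(L)$ scales. Since $\rho\ge(2R)^{-T}$, the expected total time is $O(\rho\,\pl)$. \qed

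\begin{thebibliography}{99}
\bibitem{WJBO} C. Wan, P. Jacquot, O. Beaude and N. Oudjane, ``Efficient estimation of equilibria of large congestion games with heterogeneous players,'' arXiv:1810.01436, 2018.
\bibitem{PGPKL} D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, ``Nash and Wardrop equilibria in aggregative games with coupling constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{JWBO} P. Jacquot, C. Wan, O. Beaude and N. Oudjane, ``Efficient estimation of equilibria in large aggregative games with coupling constraints,'' arXiv:1911.10571, 2019.
\bibitem{CH} R. Cont and A. Hu, ``Homogenization and mean-field approximation for multi-player games,'' arXiv:2502.12389, 2025.
\bibitem{MT} N. Megiddo and A. Tamir, ``Linear time algorithms for some separable quadratic programming problems,'' \emph{Oper. Res. Lett.}, vol. 13, 1993.
\bibitem{BMDP} A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, 2002.
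\bibitem{TJB} P. T{\o}ndel, T. A. Johansen and A. Bemporad, ``Evaluation of piecewise affine control via binary search tree,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{SL} Y. Song and J. Luedtke, ``An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse,'' \emph{SIAM J. Optim.}, vol. 25, 2015.
\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone, \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{Ben} J. L. Bentley, ``Multidimensional divide-and-conquer,'' \emph{Commun. ACM}, vol. 23, 1980.
\bibitem{Mon} L. Monier, ``Combinatorial solutions of multidimensional divide-and-conquer recurrences,'' \emph{J. Algorithms}, vol. 1, 1980.
\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol. 1, 1980.
\bibitem{Mat} J. Matou\v{s}ek, ``Linear optimization queries,'' \emph{J. Algorithms}, vol. 14, 1993.
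\bibitem{BMM} P. Bose, A. Maheshwari and P. Morin, ``Fast approximations for sums of distances, clustering and the Fermat--Weber problem,'' \emph{Comput. Geom.}, vol. 24, 2003.
\bibitem{ST} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{Wil} R. Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theoret. Comput. Sci.}, vol. 348, 2005.
\bibitem{CZ} T. M. Chan and D. W. Zheng, ``Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees,'' in \emph{Proc. SODA}, 2022.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 20, 1980.
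\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., ch. 13. Springer, 2006.
\bibitem{Chen} L. Chen, ``On the hardness of approximate and exact (bichromatic) maximum inner product,'' \emph{Theory Comput.}, vol. 16, 2020.
\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\end{thebibliography}

\end{document}
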